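# Exact Samples from Continuous Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for continuous Wasserstein barycenters turn samples from the input distributions into samples from an approximation of the barycenter. We show that the approximation can be removed, and we study how many input samples this takes. Consider two unknown densities on the flat torus of dimension $d\ge2$, with a known positive lower bound and a known bound on their Hölder norms of non-integer order $s$. From sample access alone, we generate an infinite stream of points that are *exactly* i.i.d. from the *unregularized* barycenter. If $s>d$, the first $m$ points use $O(m)$ input samples almost surely. If $s<d$, every exact sampler needs order $m^{d/s}$ samples on some inputs. We achieve every exponent above $d/s$, except in a range of parameters contained in $\{d\le5,\ 1<s<3\}$, where our upper bound is weaker. The results extend to any number of inputs under a regularity assumption on the barycenter and its transport maps. Our bounds count samples, not arithmetic operations.

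## 1 Introduction

Probability distributions are often available only as sources of samples. In distributed Bayesian inference, for example, each machine simulates a posterior for its own share of the data, and the simulations must then be combined [SLD18]. The Wasserstein barycenter [AC11] specifies what the combined distribution should be. A user of that distribution needs it in the same form as the inputs, as a source of fresh samples.

Li, Genevay, Yurochkin and Solomon [LGYS20] proposed an algorithm with this interface. They fit the dual potentials of a regularized barycenter problem by stochastic gradients and then use the potentials to generate points. The law of those points is affected by regularization, parameterization and sampling error, and the authors leave the reduction of regularization bias as an open direction. Some error appears unavoidable, since finitely many samples never determine a continuous barycenter.

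However, it is possible to sample from a distribution without ever determining it. We ask whether a stream of input samples can be converted into a stream with exactly the law of i.i.d. barycenter samples, and at what cost.

**Contributions.** We work on the torus $\mathbb T^d$, $d\ge2$, with densities that have known Hölder bounds of non-integer order $s$ and a known positive lower bound. For two inputs nothing else is assumed. For more inputs we also assume bounds on the barycenter and its transport maps.

- We construct an exact sampler for the unregularized barycenter. For $s>d$, it uses a bounded number of input samples per output, apart from an almost surely finite total overhead.
- For $s<d$, we prove that $m$ exact outputs require order $m^{d/s}$ input samples in the worst case. Thus $s=d$ is the threshold for linear cost. Our sampler comes arbitrarily close to this exponent unless both $2s>d$ and $s(s-1)<d$. In particular, the exponent is determined whenever $d\ge6$ or $s>3$.
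- We prove that every exact sampler has inputs on which its first output has infinite expected cost. Linear cost therefore cannot be obtained by repeating a procedure for one sample.

**Related Work.** Later approaches to continuous barycenters include convex neural potentials [KLSB21, FTC21], particle methods [DLLT21] and convergent stochastic fixed-point iterations [CNX25]. Doubly entropic regularization reduces the bias for smooth inputs [Chi23] and admits computational guarantees [CV23]. For the unregularized barycenter, [CDM24] derives estimation rates from stability. Closest to our setting, [LZC26] obtains squared Wasserstein error $N^{-(2s+2)/(2s+d)}$ from $N$ samples when $d\ge3$, assuming Sobolev smoothness, density bounds and strongly convex potentials. All these results concern approximations. We know of no earlier exact sampler for the barycenter of unknown continuous distributions.

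Exact simulation from an unknown source is the subject of Bernoulli factories [KO94, NP05], which have been applied to entropy-regularized matching in mechanism design [DHKN17]. Our Lemma 3 adapts the successive approximation argument of Keane and O'Brien [KO94]. That argument gives exactness but no useful bound on cost. Related conversion problems include sample amplification [AGH+22], which allows an error in total variation, and the comparison of sequentially sampled experiments through relative entropies [LL26]. Relative entropy does not detect our superlinear lower bound (Section 4).

We use two further known ideas. One is the linearization of the Monge–Ampère equation [Loe05], used for statistical inference on the torus in [MBNW23]. The other is the passage from samples to Gaussian observations of the square root of a density, familiar from asymptotic equivalence [Nus96]. Here both must be combined so as to give a pointwise bound on the joint density of all outputs.

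## 2 Background on Optimal Transport

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Let $c(x,y)$ be the squared geodesic distance, and write
$$W(\mu,\nu)=\inf_{\pi}\int c\,d\pi,$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. We identify densities with measures. Fix $n\ge2$ and weights $\lambda_i>0$ summing to one. A *barycenter* of $\rho=(\rho_1,\dots,\rho_n)$ is a minimizer of $\nu\mapsto\sum_i\lambda_iW(\rho_i,\nu)$.

**Function spaces.** For non-integer $\gamma>0$, $\|\cdot\|_\gamma$ denotes the Hölder norm, with $\|1\|_\gamma=1$. The norm of a tuple is the maximum over its components. Fix a sufficiently smooth periodized, compactly supported wavelet basis, normalized in $L^1$. Level $k\ge0$ has $O(2^{kd})$ elements $\psi$, each with $\|\psi\|_\infty+\|\psi\|_{L^2}^2\le C2^{kd}$. We have [GN16, Chapter 4]
$$\|f\|_\gamma\asymp\sup_{k}\ \sup_{\psi\text{ at level }k}2^{k\gamma}\Big|\int f\psi\Big|,$$
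and the right side defines $\|f\|_\gamma$ for $\gamma<0$. We use the standard interpolation inequalities between these norms and the $C^j$ norms, and the product inequality
$$\|fg\|_\gamma\le C\big(\|f\|_\infty\|g\|_\gamma+\|g\|_\infty\|f\|_\gamma\big),\qquad\gamma>0.\tag{1}$$

**Regular inputs.** Fix a non-integer $s>0$ and a number $A>1$. Let $\mathcal H(s,A)$ be the set of probability densities $p$ with $p\ge1/A$ and $\|p\|_s\le A$. Let $\mathcal C(s,A)$ be the set of tuples of the form
$$\rho_i=(S_i)_\#p,\qquad S_i=\mathrm{id}+\nabla u_i,$$
where $p\in\mathcal H(s,A)$ and the $u_i$ are periodic functions of mean zero satisfying
$$\sum_i\lambda_iu_i=0,\qquad I+D^2u_i\succeq I/A,\qquad\|u_i\|_{s+2}\le A.$$
The functions $g_i=-2u_i$ are the dual potentials of [LGYS20] at zero regularization. With the notation
$$J(u;f)=f(\mathrm{id}+\nabla u)\det(I+D^2u),$$
the pushforward relations read $p=J(u_i;\rho_i)$.

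**Lemma 1.**

(a) *For $\rho\in\mathcal C(s,A)$, the density $p$ is the unique barycenter, and the $u_i$ are determined by $\rho$. The $\rho_i$ are uniformly bounded in $C^s$ and away from zero. The class is compact in the uniform norm.*

(b) *If $n=2$, then $\mathcal H(s,A)^2\subset\mathcal C(s,A_1)$ for some $A_1$.*

(c) *For every $n$, the class $\mathcal C(s,A)$ contains all tuples of probability densities with $\max_i\|\rho_i-1\|_s$ sufficiently small.*

The proof is in Appendix A. Part (b) rests on the classical regularity theory for periodic transport.

## 3 Exact Sampling from Wasserstein Barycenters

### 3.1 Formulation and main result

A *sampler* is a measurable sequential procedure with private randomness. At each step it either requests an independent draw from an input of its choice or emits a point. It knows $d,n,\lambda,s,A$, but it does not know $\rho$.

A sampler is *exact* on a class if, for every $\rho$ in the class, it almost surely emits infinitely many points $Y_1,Y_2,\dots$, and these are i.i.d. from the barycenter of $\rho$. Its cost $T(m)$ is the number of input draws made before $Y_m$ is emitted.

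Call $(d,s)$ *exceptional* if $2s>d$ and $s(s-1)<d$. This can happen only when $d\le5$ and $1<s<\min(3,d/2+1)$.

**Theorem 1.** *Let $d\ge2$, let $s>0$ be a non-integer, and let $A>1$. Suppose that one of the following holds:*

1. *$s>d$ and $\theta=1$;*
2. *$s<d$, the pair $(d,s)$ is not exceptional, and $\theta>d/s$;*
3. *$(d,s)$ is exceptional and $\theta>\dfrac{(d+1-s)(2s+d)}{d(s+1)}$.*

*Then there is a sampler, exact on $\mathcal C(s,A)$, such that*
$$T(m)\le Cm^\theta+\Xi\qquad\text{for all }m\ge1.$$
*Here $C$ depends only on $d,n,\lambda,s,A,\theta$. The random variable $\Xi$ does not depend on $m$, and $\sup_\rho\mathbb P_\rho(\Xi>t)\to0$ as $t\to\infty$.*

The proof is in Appendix B. We generate points in blocks. A first procedure almost always returns a block, and the density of what it returns never exceeds the required density. When it fails, a second procedure supplies exactly the missing probability. Almost surely, the second procedure is used only finitely often.

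Below, $\mathcal C=\mathcal C(s,A)$. Constants $c,C$ may change from line to line. They are independent of the block size and, except in Appendix C, uniform over $\mathcal C$.

### 3.2 Generating a block

We first estimate the inputs by a pilot tuple $\hat\rho\in\mathcal C$, whose barycenter we denote by $\hat p$. We then use fresh samples to simulate the linear correction to $\hat p$. The next lemma controls what this correction leaves out.

**Lemma 2.** *Fix a sufficiently small $\alpha>0$ and put $\beta=s\min(2,s+1)$. For each $\hat\rho\in\mathcal C$ there is a linear operator $L$ from tuples of functions to functions, uniformly bounded on $L^2$ and on $C^\alpha$, with the following property. If $\rho\in\mathcal C$, $h=\rho-\hat\rho$ and $\|h\|_{-1}\le r^{s+1}$, then*
$$\|p-\hat p\|_\infty\le Cr^s,\qquad\|p-\hat p-Lh\|_\infty\le Cr^{\beta-3\alpha}.\tag{2}$$
*If $s>1$ and $\gamma\in(0,s-1]$ is a non-integer, then $L$ is also uniformly bounded on $C^\gamma$, and*
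$$\|p-\hat p-Lh\|_\gamma\le Cr^{2s-\gamma-\alpha}.\tag{3}$$

We also need to reconstruct functions from cell averages. Partition the torus into cubes of side $\ell$. Write $\bar f(x)$ for the average of $f$ over the cube of side $\ell$ centered at $x$. Appendix A gives a linear operator $\Pi$, acting on values at the cell centers, such that
$$\|\Pi\bar f-f\|_\alpha\le C\ell^{s-\alpha}\|f\|_s,\qquad\|\Pi f\|_\gamma\le C\|f\|_\gamma\quad(0<\gamma\le s,\ \gamma\notin\mathbb N),\tag{4}$$
$$\|\Pi z\|_{L^2}^2\le C\ell^d|z|^2,\qquad\|\Pi z\|_\alpha\le C\ell^{-\alpha}|z|.\tag{5}$$
Here $|z|$ is the Euclidean norm of a vector of grid values.

Let $\Phi$ be the standard normal distribution function and put $\kappa(t)=\Phi^{-1}(t/(2A))$. For a block of size $m$, set
$$N=\lceil C_0m^\theta\rceil,\qquad r_*=(m^\alpha/N)^{1/(2s+d)},\qquad\ell^{-1}=\big\lceil m^{(1+\alpha)/(s-\alpha)}\big\rceil.$$
The constant $C_0$ is large and $\alpha$ is small. When $2s>d$, we also fix a non-integer $\gamma$ slightly below $\min(s-1,d/2)$. These choices are made in Appendix B.

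---

**Algorithm 1: One attempt at a block of $m$ barycenter samples**

1. **Pilot.** Draw $N$ points from each input. Fix a finite $\frac12r_*^{s+1}$-net of $\mathcal C$ for $\|\cdot\|_{-1}$. Take its first member $\hat\rho$ whose coefficients $\int\psi\hat\rho_i$ are within $2^kr_*^{s+1}$ of their empirical values at all levels with $2^k\le1/r_*$. Fail if there is none.

2. **Gaussian observations.** For each input, draw an independent $\mathrm{Poisson}(N)$ number of fresh points. Fail without drawing if one of these numbers exceeds $2N$. For each pair $e$ of an input and a cell, let $X_e$ be the count and $b_e$ the cell average of the pilot density. Independently draw $\xi_e\ge0$ with $\xi_e^2\sim\chi^2_{1+2X_e}$. Fail if some $\xi_e<1$. Set
$$\hat z_e=2\sqrt{b_e}\Big(\frac{\xi_e}{\sqrt{2N\ell^d}}-\sqrt{b_e}\Big),\qquad\Sigma=\operatorname{diag}\Big(\frac{2b_e}{N\ell^d}\Big).$$

3. **Candidates.** Draw $m'=\lceil8Am\rceil$ independent uniform points $y_j$. Define a matrix $K$ by $(Kz)_j=\kappa'(\hat p(y_j))\,(L\Pi z)(y_j)$. Fail unless $K\Sigma K^\top\preceq I$.

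4. **Selection.** Draw $\zeta\sim\mathcal N(0,I-K\Sigma K^\top)$. Accept $y_j$ if $\kappa(\hat p(y_j))+(K\hat z)_j+\zeta_j>0$. Let $Y_1,\dots,Y_m$ be the first $m$ accepted points. Fail if there are fewer.

5. **Test.** If $2s>d$, fail unless every $f\in C^\gamma$ satisfies
$$\Big|\frac1m\sum_jf(Y_j)-\int f\hat p\Big|\le m^{\alpha-\gamma/d}\|f\|_\gamma+r_*^{s-\alpha}\|f\|_\infty.\tag{6}$$

6. **Return.** Fail with probability $2m^{-\alpha/2}$. Otherwise return $(Y_1,\dots,Y_m)$.

---

All candidates share the same input data. The noise $\zeta$ cancels the resulting correlations between their scores, which is why the cost can be linear.

Let $Q_\rho$ be the sub-probability density of the returned block, and let $P_\rho=p^{\otimes m}$.

**Proposition 1.** *Under the assumptions of Theorem 1, the parameters can be chosen so that, for all sufficiently large $m$ and all $\rho\in\mathcal C$, Algorithm 1 uses at most $3nN$ draws and*
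$$Q_\rho\le(1-m^{-\alpha/2})P_\rho\quad\text{a.e.},\qquad\int Q_\rho\ge1-3m^{-\alpha/2}.$$
*Moreover, $\rho\mapsto Q_\rho$ is continuous from $\mathcal C$ to $L^\infty$.*

### 3.3 Recovering the exact law

After a failure, we must produce a block with density
$$F_\rho=\frac{P_\rho-Q_\rho}{1-\int Q_\rho}.\tag{7}$$
By Proposition 1 and (2), this density is bounded below and depends continuously on $\rho$. These two properties suffice.

**Lemma 3.** *Let $\rho\mapsto F_\rho\in L^\infty((\mathbb T^d)^m)$ be a continuous family of probability densities indexed by $\mathcal C$, with $F_\rho\ge a>0$. There is a procedure that, for every $\rho\in\mathcal C$, outputs a point of density $F_\rho$. Its number of input draws is almost surely finite, and the law of this number does not depend on $\rho$.*

Running this procedure after a failure gives a block of density exactly $P_\rho$. The sampler of Theorem 1 concatenates independent blocks of sizes $1,2,4,\dots$.

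## 4 Lower Bounds and Comparisons

Call $\rho\in\mathcal C$ *anisotropic* if, at some point $y$, the matrices $DS_1(y),\dots,DS_n(y)$ are not all proportional.

**Theorem 2.** *Let $d\ge2$, let $s>0$ be a non-integer, and let $1<A'<A$. Suppose that $\rho\in\mathcal C(s,A')$ is anisotropic. Every sampler that is exact on $\mathcal C(s,A)$ satisfies:*

(a) *$\mathbb P_\rho(T(m)\le N_m)\to0$ for every sequence $N_m=o(m^{\max(1,d/s)})$;*

(b) *$\mathbb E_\rho T(1)=\infty$.*

The proof, in Appendix C, shows that adding mass locally to all the inputs can lower the barycenter density at prescribed points. The conclusion holds at each fixed anisotropic tuple, even an analytic one. The cost comes from having to remain exact on its less smooth neighbors.

By part (b), the overhead $\Xi$ in Theorem 1 cannot be integrable at such a tuple. By the strong law of large numbers, independent repetitions of any exact one-sample procedure have $T(m)/m\to\infty$ there.

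For two inputs, the results can be stated entirely in terms of the input densities.

**Corollary 1.** *Let $n=2$, $d\ge2$, $A>1$, and let $s>0$ be a non-integer. Theorem 1 holds with $\mathcal H(s,A)^2$ in place of $\mathcal C(s,A)$. There is also a pair in $\mathcal H(s,A)^2$ at which every sampler exact on this class satisfies both conclusions of Theorem 2. Hence almost surely linear cost is achievable on this class if and only if $s>d$. For non-exceptional $(d,s)$, the infimum of achievable exponents is $\max(1,d/s)$.*

**Sampling from a fitted model.** For a fitted density $\hat p$, the product $\hat p^{\otimes m}$ is close to $p^{\otimes m}$ in total variation only if the squared Hellinger error is $O(1/m)$. By the minimax rate for density estimation [GN16], this takes order $m^{1+d/(2s)}$ samples in the worst case, already for identical inputs. For non-exceptional $s>d/2$, the exact sampler is polynomially cheaper.

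For $s<d/2$ the order is reversed. By (2) and the pilot bound (12) below, sampling from $\hat p$ has vanishing total variation error at every exponent above $1+d/(2s)$. This number is smaller than $d/s$, so exactness has a polynomial price in that range.

**Relative entropy.** For $s>1$, identity (9) and Lemma 4 below give $\|p-p'\|_{L^2}\le C\|\rho-\rho'\|_{L^2}$ on $\mathcal C$. All densities are bounded above and below, so
$$\mathrm{KL}(p\,\|\,p')\le C\sum_i\mathrm{KL}(\rho_i\,\|\,\rho_i').$$
Comparing these divergences for pairs of inputs therefore gives at most a linear lower bound, including when $1<s<d$.

**Euclidean cubes.** The upper bound in Corollary 1 also applies to two densities on $[0,\frac12]^d$ with squared Euclidean cost, provided their normalized even reflections belong to $\mathcal H(s,A)$. For $s<1$, this covers Hölder densities bounded below, with no boundary condition.

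To see this, give the coordinates of each input draw independent random signs, run the sampler on the torus, and fold its outputs back into the cube. Folding is 1-Lipschitz. Conversely, a coupling on the cube lifts at equal cost when both points receive the same random signs. The folded barycenter therefore minimizes the objective on the cube.

## 5 Conclusion

For two positive densities on the torus with known Hölder and lower bounds, and for regular tuples of any size, sample access to the inputs yields exact sample access to the barycenter. The cost is linear when $s>d$ and superlinear when $s<d$.

Three questions remain. Our upper and lower exponents do not match in the exceptional range. For three or more inputs far from uniform, we assume regularity of the barycenter. Finally, we give no bound on running time: the pilot search, the test (6) and the procedure of Lemma 3 were chosen for ease of analysis, and we have not implemented them.

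## Broader Impact

This work is theoretical. Its guarantee of exactness requires independent input draws and valid prior bounds on the densities. In particular, it does not directly cover correlated draws from a Markov chain.

## References

[AC11] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43, 2011.

[AGH+22] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

[CDM24] G. Carlier, A. Delalande and Q. Mérigot. Quantitative stability of barycenters in the Wasserstein space. *Probab. Theory Related Fields* 188, 2024.

[Chi23] L. Chizat. Doubly regularized entropic Wasserstein barycenters. arXiv:2303.11844.

[CNX25] Z. Chen, A. Neufeld and Q. Xiang. Provably convergent stochastic fixed-point algorithm for free-support Wasserstein barycenter of continuous non-parametric measures. arXiv:2505.24384.

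[Cor99] D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris Sér. I* 329, 1999.

[CV23] L. Chizat and T. Vaškevičius. Computational guarantees for doubly entropic Wasserstein barycenters via damped Sinkhorn iterations. arXiv:2307.13370.

[DHKN17] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143.

[DLLT21] C. Daaloul, T. Le Gouic, J. Liandrat and M. Tournus. Sampling from the Wasserstein barycenter. arXiv:2105.01706.

[FTC21] J. Fan, A. Taghvaei and Y. Chen. Scalable computations of Wasserstein barycenter via input convex neural networks. *ICML*, 2021.

[GM12] M. Giaquinta and L. Martinazzi. *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*. 2nd ed., Edizioni della Normale, 2012.

[GN16] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

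[KLSB21] A. Korotin, L. Li, J. Solomon and E. Burnaev. Continuous Wasserstein-2 barycenter estimation without minimax optimization. *ICLR*, 2021.

[KO94] M. Keane and G. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 1994.

[LGYS20] L. Li, A. Genevay, M. Yurochkin and J. Solomon. Continuous regularized Wasserstein barycenters. *NeurIPS*, 2020.

[LL26] Z. Li and T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897.

[Loe05] G. Loeper. On the regularity of the polar factorization for time dependent maps. *Calc. Var. Partial Differential Equations* 22, 2005.

[LZC26] P. Li, C. Zhu and X. Chen. Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300.

[MBNW23] T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman. Central limit theorems for smooth optimal transport maps. arXiv:2312.12407.

[MBNW24] T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52, 2024.

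[NP05] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 2005.

[Nus96] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 1996.

[SLD18] S. Srivastava, C. Li and D. Dunson. Scalable Bayes via barycenter in Wasserstein space. *J. Mach. Learn. Res.* 19, 2018.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

## Appendix A: Proofs of Lemmas 1 and 2

### A.1 Regular inputs

*Proof of Lemma 1.* (a) The function $z\mapsto|x-z|^2+2u_i(z)$ is strongly convex on $\mathbb R^d$, with minimizer $S_i^{-1}(x)$. Call its minimum $f_i(x)$. Then $f_i(x)-2u_i(y)\le c(x,y)$, with equality exactly when $x=S_i(y)$ on the torus. Since $\sum_i\lambda_iu_i=0$, every $\nu$ satisfies
$$\sum_i\lambda_iW(\rho_i,\nu)\ge\sum_i\lambda_i\int f_i\rho_i.$$
Equality holds exactly when $\nu=p$, and the optimal couplings are then given by the $S_i$. This determines $p$ and $u$. The bounds follow from $\rho_i=(p/\det DS_i)\circ S_i^{-1}$. Compactness follows from the Arzelà–Ascoli theorem applied to $(p,u)$.

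(b) We use the periodic form of Caffarelli's theorem ([Cor99]; see also [MBNW24]). For $\rho_1,\rho_2\in\mathcal H(s,A)$, the optimal map is $\mathrm{id}+\nabla v$, where $v$ is periodic, $I+D^2v\succeq0$ and $\|v\|_{s+2}\le C(d,s,A)$. The Monge–Ampère equation then gives $I+D^2v\succeq cI$. Set
$$S_1=(\mathrm{id}+\lambda_2\nabla v)^{-1},\qquad S_2=(\mathrm{id}+\nabla v)\circ S_1,\qquad p=(S_1^{-1})_\#\rho_1.$$
By Legendre duality, $S_1=\mathrm{id}+\nabla u_1$ with $u_1$ periodic. Since $\lambda_1S_1+\lambda_2S_2=\mathrm{id}$, we can take $u_2=-\lambda_1u_1/\lambda_2$. The Jacobians are $(I+\lambda_2D^2v)^{-1}$ and $(I+D^2v)(I+\lambda_2D^2v)^{-1}$, evaluated at $S_1$. All the required bounds follow.

(c) Let $\|\rho_i-1\|_s\le\delta$. For $u$ small in $C^{s+2}$, the function $E_i=J(u_i;\rho_i)-1-\Delta u_i$ has mean zero and satisfies $\|E_i\|_s\le C(\delta+\|u\|_{s+2}^2)$. Consider the map
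$$u\mapsto\Big(\Delta^{-1}\Big(\sum_j\lambda_jE_j-E_i\Big)\Big)_i$$
on mean-zero tuples with $\sum_i\lambda_iu_i=0$. For small $\delta$, it preserves a $C^{s+2}$ ball of radius $C\delta$. In the $C^2$ topology this ball is compact and the map is continuous, so Schauder's theorem gives a fixed point. At that point, all the $J(u_i;\rho_i)$ equal $p:=1+\sum_j\lambda_jE_j$. ∎

### A.2 The linearized barycenter

**Lemma 4.** *Let $M_i$ be symmetric matrix fields with $M_i\succeq cI$ and $\|M_i\|_s\le C$.*

(a) *For mean-zero data $f_i$, the system*
$$q=\operatorname{div}(M_i\nabla v_i)+f_i\quad(1\le i\le n),\qquad\sum_i\lambda_iv_i=0\tag{8}$$
*has a unique weak solution with mean-zero $v_i$. For non-integer $\gamma\in(-1,s-1]$, it satisfies $\|v\|_{\gamma+2}+\|q\|_\gamma\le C\|f\|_\gamma$. If $s>1$, then also $\|q\|_{L^2}\le C\|f\|_{L^2}$.*

(b) *Let $0<\alpha<s<1$. Replace $\operatorname{div}(M_i\nabla v_i)$ in (8) by $M_i:D^2v_i-\Lambda v_i$, where $\Lambda$ is a sufficiently large constant. For every $f\in L^2$, this system has a unique solution with $v\in H^2$. The map $f\mapsto q$ is uniformly bounded on $L^2$ and on $C^\alpha$.*

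*Proof.* Let $V=\{a\in\mathbb R^n:\sum_i\lambda_ia_i=0\}$. Testing against $V$-valued functions $\phi$ eliminates $q$ and turns (8) into the equivalent problem
$$\sum_i\lambda_i\int M_i\nabla v_i\cdot\nabla\phi_i=\sum_i\lambda_i\int f_i\phi_i.$$
This is a system for a $V$-valued function, and it satisfies the Legendre ellipticity condition. Lax–Milgram gives existence, uniqueness and an $H^1$ bound.

We use three standard estimates for such systems [GM12, Chapters 4–5]. Their interior versions are global on the torus.

- In divergence form, coefficients in $C^\sigma$ and data $\operatorname{div}F$ give $\|v\|_{\sigma+1}\le C(\|F\|_\sigma+\|v\|_{H^1})$, for non-integer $\sigma>0$.
- In divergence form, Lipschitz coefficients give $\|v\|_{H^2}\le C(\|f\|_{L^2}+\|v\|_{H^1})$.
- In non-divergence form, an $H^2$ solution with coefficients and data in $C^\alpha$ satisfies $\|v\|_{2+\alpha}\le C(\|f\|_\alpha+\|v\|_{H^2})$.

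The first two prove (a), with $F=\nabla\Delta^{-1}f$ and $\sigma=\gamma+1$.

For (b), first replace $M$ by a mollification $M^\delta$. For $\Lambda\ge\Lambda(\delta)$, the resulting system is coercive. Testing with $v$ and $-\Delta v$ gives $\|v\|_{H^2}\le C\|f\|_{L^2}$. Here $C$ is independent of $\delta$, because $\Lambda$ absorbs the terms containing derivatives of $M^\delta$. Fix $\delta$ so that $C\|M-M^\delta\|_\infty$ is small. A Neumann series gives unique solvability and the $H^2$ bound for $M$. The third estimate gives the Hölder bound. ∎

*Proof of Lemma 2.* Let $\hat u_i,\hat S_i$ belong to $\hat\rho$, and put $\hat M_i=\hat\rho_i(\hat S_i)\operatorname{cof}D\hat S_i$. For $s>1$, define $Lf$ as the function $q$ in Lemma 4(a), with coefficients $\hat M_i$ and data $J(\hat u_i;f_i-\int f_i)$. For $s<1$, use Lemma 4(b) with the same coefficients and data. The operator bounds follow from that lemma. For the remaining bounds we may assume $r\le1$.

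Put $v=u-\hat u$ and $S_i^t=\hat S_i+t\nabla v_i$. Since cofactor matrices of Jacobians are divergence free,
$$\frac{d}{dt}J(\hat u_i+tv_i;\rho_i)=\operatorname{div}\big(\rho_i(S_i^t)\operatorname{cof}(DS_i^t)\nabla v_i\big).$$
This is a direct computation for smooth functions, and its integrated form extends by approximation in the sense of distributions. Hence
$$p-\hat p=\operatorname{div}(M_i\nabla v_i)+J(\hat u_i;h_i),\qquad M_i=\int_0^1\rho_i(S_i^t)\operatorname{cof}DS_i^t\,dt.\tag{9}$$
The fields $M_i$ satisfy the assumptions of Lemma 4.

Interpolating between $\|h\|_{-1}\le r^{s+1}$ and $\|h\|_s\le C$ gives
$$\|h\|_\infty\le Cr^s,\qquad\|h\|_\sigma\le Cr^{s-\sigma}\quad(-1<\sigma\le s,\ \sigma\notin\mathbb Z).$$
Write $h_i=\operatorname{div}F_i$ with $F_i=\nabla\Delta^{-1}h_i$, so that $\|F_i\|_\alpha\le Cr^{s+1-\alpha}$. The Piola identity gives
$$J(\hat u_i;h_i)=\operatorname{div}\big(\operatorname{cof}(D\hat S_i)F_i(\hat S_i)\big).$$
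Applying Lemma 4(a) to (9), we obtain $\|v\|_{1+\alpha}\le Cr^{s+1-\alpha}$. Interpolation with $\|v\|_{s+2}\le C$ yields
$$\|v\|_{C^1}\le Cr^{s+1-\alpha},\qquad\|v\|_{C^2}\le Cr^s,\qquad\|v\|_{\sigma+2}\le Cr^{s-\sigma}\tag{10}$$
for non-integer $\sigma\in(0,s]$. The first bound in (2) now follows from $p=J(u_i;\rho_i)$.

Suppose $s>1$ and put $B_i=M_i-\hat M_i$. We have $\|B_i\|_\infty\le Cr^s$ and $\|B_i\|_s\le C$, so $\|B_i\|_{\gamma+1}\le Cr^{s-\gamma-1}$. By (1) and (10),
$$\|\operatorname{div}(B_i\nabla v_i)\|_\gamma\le C\big(r^{s-\gamma-1}r^{s+1-\alpha}+r^sr^{s-\gamma}\big)\le Cr^{2s-\gamma-\alpha}.$$
By (9), the function $p-\hat p-Lh$ is the solution $q$ of (8) with coefficients $\hat M_i$ and data $\operatorname{div}(B_i\nabla v_i)$. This proves (3). Taking $\gamma=\alpha$ proves the second bound in (2).

Suppose $s<1$. Expanding the determinant gives
$$p-\hat p=\hat M_i:D^2v_i-\Lambda v_i+J(\hat u_i;h_i)+E_i,$$
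where $\|E_i\|_s\le C$ and
$$\|E_i\|_\infty\le C\big(\|v\|_{C^1}^s+\|h\|_\infty\|v\|_{C^2}+\|v\|_{C^2}^2\big)\le Cr^{s(s+1-\alpha)}.$$
Thus $\|E_i\|_\alpha\le Cr^{(s-\alpha)(s+1-\alpha)}\le Cr^{\beta-3\alpha}$. Lemma 4(b) completes the proof. ∎

### A.3 Reconstruction from cell averages

At each cell, take the polynomial of degree at most $\lceil s\rceil$ in each variable whose averages over a fixed adjacent block of $(\lceil s\rceil+1)^d$ cells equal the given values. Define $\Pi$ by joining these polynomials with a smooth partition of unity at scale $\ell$. Locality and scaling give (5).

For polynomials $P$ of degree at most $\lceil s\rceil$, we have $\Pi\bar P=P$ locally. The map $P\mapsto\bar P$ is a degree-preserving bijection, so $\Pi$ does not raise the degree of these polynomials. Subtracting a local Taylor polynomial therefore gives
$$\|\Pi f\|_{C^j}\le C\|f\|_{C^j}\quad(0\le j\le\lceil s\rceil),\qquad\|\Pi\bar f-f\|_\infty\le C\ell^s\|f\|_s.$$
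Interpolation gives (4).

## Appendix B: Proof of Theorem 1

### B.1 Proof of Proposition 1

We must show that the returned block has density at most $(1-m^{-\alpha/2})P_\rho$ and that failure has probability at most $3m^{-\alpha/2}$. Throughout, $m$ is large and the constants $c,C$ are independent of $C_0$. We call a quantity *negligible* if it decays faster than every power of $m$, uniformly in $\rho$.

**Choice of parameters.** Define
$$D(r)=\begin{cases}m\,r^{\beta-3\alpha},&2s\le d,\\ m^{1+\alpha-\gamma/d}\,r^{2s-\gamma-\alpha}+m\,r^{3s-4\alpha},&2s>d.\end{cases}$$
In the second case $s>1$, and we require $\alpha<\gamma/d$. We claim that $\gamma$, and then $\alpha$, can be chosen so that
$$D(r_*)\le m^{-\alpha},\qquad\ell^{-d-2\alpha}\le m^{\theta-\alpha}.\tag{11}$$
The second inequality holds for small $\alpha$ because $\theta>d/s$ in all three cases of Theorem 1. For the first, it suffices to check strict inequalities between exponents at $\alpha=0$.

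If $2s\le d$, we need $\theta>(2s+d)/\beta$. The right side is at most $d/s$. For $s>1$ this uses $2s\le d$, and for $s<1$ it uses $d\ge2$.

If $2s>d$, we need
$$\theta>\frac{2s+d}{3s}\qquad\text{and}\qquad\theta>\frac{(d-\gamma)(2s+d)}{d(2s-\gamma)}.$$
The first fraction is below $1$ when $s>d$ and below $d/s$ when $s<d$. For the second, let $\gamma$ increase to $\min(s-1,d/2)$.

- If $s\ge d/2+1$, the limit is $(2s+d)/(4s-d)$. It is below $1$ when $s>d$. It is below $d/s$ when $s<d$, because $(2s-d)(s-d)<0$.
- If $s<d/2+1$, then $s<d$ and the limit is $(d+1-s)(2s+d)/(d(s+1))$. It is at most $d/s$ exactly when $(2s-d)(s^2-s-d)\ge0$, that is, when $(d,s)$ is not exceptional. Otherwise it exceeds $d/s$ and equals the bound in case 3.

This proves (11).

**The pilot.** Let $t\le C$, and consider a wavelet at a level with $2^k\le C/t$. By Bernstein's inequality, its empirical coefficient deviates from its mean by at least $\frac122^kt^{s+1}$ with probability at most
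$$2\exp\big(-cN2^{k(2-d)}t^{2s+2}\big)\le2\exp\big(-cNt^{2s+d}\big).$$
Here we used $d\ge2$. There are $O(t^{-d})$ such coefficients. Taking $t=r_*$ and recalling that $Nr_*^{2s+d}=m^\alpha$, we see that Step 1 fails with negligible probability.

When it succeeds, put
$$h=\rho-\hat\rho,\qquad r=\max\big(r_*,\|h\|_{-1}^{1/(s+1)}\big)\le C.$$
Suppose $r>t\ge C_1r_*$, where $C_1$ is a large constant. Then some coefficient satisfies
$$2^kt^{s+1}<\Big|\int h_i\psi\Big|\le C2^{-ks}.$$
Its level has $2^k\le C/t\le1/r_*$, so it was examined in Step 1. Its empirical value must therefore deviate from its mean by at least $\frac122^kt^{s+1}$. A union bound gives
$$\mathbb P(\text{Step 1 succeeds and }r>t)\le\exp(-cNt^{2s+d}),\qquad t\ge C_1r_*.\tag{12}$$

We now condition on the pilot.

**Gaussian observations.** We use the Poisson mixture formula for the noncentral chi-squared law. If $X\sim\mathrm{Poisson}(t^2/2)$, then a $\chi^2_{1+2X}$ variable has the law of $(t+G)^2$, where $G$ is standard normal.

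Without the cap in Step 2, the counts $X_e$ are independent Poisson variables. Let $a_e$ be the true cell average and put $t_e=\sqrt{2N\ell^da_e}$. The $\xi_e$ are then independent, with the laws of $|t_e+G|$. By (11), $t_e\ge cm^{\alpha/2}$. For $x\ge1$, the density of $\xi_e$ is
$$\Phi'(x-t_e)(1+e^{-2t_ex})\le(1+e^{-2t_e})\Phi'(x-t_e).$$
The number of cells is polynomial in $m$.

Call the model in which the $\xi_e$ are independent $\mathcal N(t_e,1)$ variables the *ideal model*. We have shown that the law of $\xi$, restricted to success of Step 2, is at most $1+m^{-1}$ times its ideal law. Also, Step 2 fails with negligible probability, and the two laws differ negligibly in total variation.

In the ideal model, $\hat z\sim\mathcal N(z,\Sigma)$ with
$$z_e=a_e-b_e-(\sqrt{a_e}-\sqrt{b_e})^2.$$
Thus $z$ consists of the grid values of $\bar h-g$, where
$$g_i=\frac{\bar h_i^2}{\big(\sqrt{\bar\rho_i}+\sqrt{\bar{\hat\rho}_i}\big)^2}.$$
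By (1), $\|g\|_\sigma\le Cr^{2s-\sigma}$ for non-integer $\sigma\in(0,s]$.

**The law of the accepted points.** Given candidates that pass Step 3, the scores in Step 4 are jointly Gaussian with identity covariance in the ideal model. The candidates are therefore accepted independently. A candidate $y$ is accepted with probability $\tilde p(y)/(2A)$, where
$$\tilde p=\Psi(\hat p,L\Pi z),\qquad\Psi(t,w)=2A\,\Phi\big(\kappa(t)+\kappa'(t)w\big).$$
Ordinary rejection sampling with these probabilities yields i.i.d. points of density $\tilde p/\int\tilde p$. The failure rules only remove mass from this law.

We next compare $\tilde p$ with $p$. Put $w=L(h-\Pi g)$. By (4),
$$\|L\Pi z-w\|_\infty\le C\ell^{s-\alpha}\le Cm^{-1-\alpha}.$$
Also $\|w\|_\alpha\le Cr^{s-\alpha}$, and $\|w\|_\gamma\le Cr^{s-\gamma}$ when $2s>d$. In particular, $L\Pi z$ is bounded, so $\tilde p\ge c$.

Since $\Psi(t,w)=t+w+w^2\Psi_2(t,w)$ with $\Psi_2$ smooth, we obtain
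$$\tilde p=p+R+O(m^{-1-\alpha}),\qquad R=-(p-\hat p-Lh)-L\Pi g+w^2\Psi_2(\hat p,w).\tag{13}$$
Lemma 2, (1) and (4) give
$$\|R\|_\infty\le Cr^{\beta-3\alpha},\qquad\|R\|_\gamma\le Cr^{2s-\gamma-\alpha}\quad\text{(the latter when }2s>d).\tag{14}$$

**Pointwise domination.** We use $\log x\le x-1$, and $-\log x\le1-x+C(x-1)^2$ for $x\ge c$. With $f=R/p$, equation (13) gives, for arbitrary points $Y_j$,
$$\sum_{j=1}^m\log\frac{\tilde p(Y_j)}{p(Y_j)\int\tilde p}\le m\Big(\frac1m\sum_jf(Y_j)-\int fp\Big)+Cm\|R\|_\infty^2+Cm^{-\alpha}.$$
If $2s\le d$, the right side is at most $CD(r)+Cm^{-\alpha}$ by (14).

If $2s>d$, the same bound holds for every block that passes (6). Indeed, (6), (2) and $r\ge r_*$ give
$$\Big|\frac1m\sum_jf(Y_j)-\int fp\Big|\le Cm^{\alpha-\gamma/d}\|R\|_\gamma+Cr^{s-\alpha}\|R\|_\infty,$$
and we apply (14) with $\beta=2s$.

Given the pilot, the density of a block reaching Step 6 is therefore at most
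$$(1+Cm^{-\alpha})\,e^{CD(r)}P_\rho.\tag{15}$$

It remains to average over the pilot, including its rare inaccurate values. Each term of $D(t)/(Nt^{2s+d})$ is a multiple of a power of $t$, so its maximum on $[r_*,C]$ is attained at an endpoint. At $r_*$ it is at most $m^{-2\alpha}$, by (11). At the other endpoint it is at most $Cm/N\le C/C_0$.

Choose $C_0$ large. Then $CD(2t)$ is at most half of the exponent $cNt^{2s+d}$ in (12), throughout the range of $r$. Summing over the dyadic ranges $t<r\le2t$ with $t=2^jC_1r_*$, we get
$$\mathbb E\big[e^{CD(r)};\ \text{Step 1 succeeds}\big]\le e^{Cm^{-\alpha}}+\sum_{j\ge0}\exp\big(-c2^{j(2s+d)}m^\alpha\big)\le1+Cm^{-\alpha}.$$
Together with (15) and Step 6, this proves
$$Q_\rho\le(1-2m^{-\alpha/2})(1+Cm^{-\alpha})P_\rho\le(1-m^{-\alpha/2})P_\rho.$$

**Probability of success.** Up to negligible probabilities, we may assume that $r\le C_1r_*$ and work in the ideal model.

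Let $k_j$ be the rows of $K\Sigma^{1/2}$, viewed as column vectors. They are i.i.d. For a unit vector $x$, we have $|\Sigma^{1/2}x|^2\le C/(N\ell^d)$. The bounds on $L$, together with (5) and (11), give
$$\mathbb E(k_j\cdot x)^2\le C/N,\qquad|k_j|^2\le C\ell^{-d-2\alpha}/N\le Cm^{-\alpha}.$$
We apply the matrix Chernoff inequality [Tro12] in the following form. Suppose independent positive semidefinite matrices have norms at most $b$, and the expectation of their sum has norm at most $e^{-2}$. Then their sum has norm above $1$ with probability at most $e^{-1/b}$ times the dimension. For large $C_0$, this applies to the matrices $k_jk_j^\top$. Hence Step 3 fails with negligible probability.

By (13), $\int\tilde p\ge1/2$. The expected number of accepted candidates is thus at least $2m$, and Step 4 fails with negligible probability.

Finally, suppose $2s>d$. For $m$ i.i.d. points from a bounded density $q$,
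$$\mathbb E\sup_{\|f\|_\gamma\le1}\Big|\frac1m\sum_jf(Y_j)-\int fq\Big|\le C\sum_{k\ge0}2^{-k\gamma}\min\Big(1,\sqrt{2^{kd}/m}\Big)\le Cm^{-\gamma/d}.$$
The first inequality follows by expanding $f$ in wavelets, and the second uses $0<\gamma<d/2$. For $q=\tilde p/\int\tilde p$, equations (2), (13) and (14) give $\|q-\hat p\|_\infty\le C(r_*^s+m^{-1})$. By Markov's inequality, (6) fails with probability at most $Cm^{-\alpha}$. Including Step 6, the total failure probability is at most $3m^{-\alpha/2}$.

**Continuity.** Draw $3N$ points from each input in advance, which is the most the algorithm can use. Conditional on these draws, a returned block is a subsequence of $m'$ independent uniform points. Its density is therefore at most $\binom{m'}m$. It follows that
$$\|Q_\rho-Q_{\rho'}\|_\infty\le3N\binom{m'}m\sum_i\|\rho_i-\rho_i'\|_{L^1}.$$
This proves Proposition 1. ∎

### B.2 Proof of Lemma 3

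On the compact class $\mathcal C$, the weak and uniform topologies agree. Choose the member of a fine finite net that is closest to the empirical measures in a metric for weak convergence. This gives finite-valued estimators that are uniformly consistent over $\mathcal C$.

We construct continuous families $F^k$ inductively, starting with $F^0=F$. Given $F^k$, uniform continuity lets us choose such an estimator $\check\rho_k$, based on a fixed number of draws, for which
$$G^k_\rho:=\mathbb E_\rho F^k_{\check\rho_k}\quad\text{satisfies}\quad\sup_\rho\|G^k_\rho-F^k_\rho\|_\infty\le a2^{-k-1}.$$
The family $G^k$ is continuous, since the law of finitely many draws is continuous in total variation. Set $F^{k+1}=2F^k-G^k$.

Every $F^k_\rho$ has integral one and satisfies $\|F^k_\rho-F_\rho\|_\infty\le a$. It is therefore a probability density. Iterating $F^k=\frac12G^k+\frac12F^{k+1}$ gives
$$F_\rho=\sum_{k\ge0}2^{-k-1}G^k_\rho.$$
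The procedure chooses $k$ with probability $2^{-k-1}$, computes $\check\rho_k$ from fresh draws, and samples the known density $F^k_{\check\rho_k}$. ∎

### B.3 The stream

Generate independent blocks of sizes $2^j$, $j\ge0$. For the finitely many sizes not covered by Proposition 1, apply Lemma 3 directly to $P_\rho$. For all other sizes, run Algorithm 1 and, after a failure, apply Lemma 3 to (7). Each block has density
$$Q_\rho+\Big(1-\int Q_\rho\Big)F_\rho=P_\rho,$$
so the stream is exact.

The runs of Algorithm 1 needed for the first $m$ outputs use at most $Cm^\theta$ draws. Let $\Xi$ be the total cost of all uses of Lemma 3. For large $j$, the probability of any such use after block $j$ is at most $\sum_{k>j}3\cdot2^{-k\alpha/2}$. This tends to zero uniformly in $\rho$. Each possible use up to block $j$ has an almost surely finite cost whose law does not depend on $\rho$. Hence $\sup_\rho\mathbb P_\rho(\Xi>t)\to0$. ∎

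## Appendix C: Proofs of Theorem 2 and Corollary 1

Fix an anisotropic $\rho\in\mathcal C(s,A')$. Constants in this appendix may depend on $\rho$.

**Lemma 5.** *There is a ball $U$ with the following property. Fix a sufficiently small $\sigma>0$, let $\ell$ be sufficiently small, and put $a=\sigma\ell^s$. For any $k\ge1$ centers in $U$ at mutual distances at least $2\ell$, there are $\rho'\in\mathcal C(s,A)$ and $Z\in[1,1+Cka\ell^d]$ such that:*

- *$\rho_i\le Z\rho_i'$ for all $i$;*
- *$p'\le p-a$ within distance $\ell/8$ of a center;*
- *$p'\le p$ at distance at least $\ell$ from all centers.*

*Proof.* Put $M_i=\rho_i(S_i)\operatorname{cof}DS_i=p\,(DS_i)^{-1}$. After relabeling, $M_1$ and $M_2$ are linearly independent at some point $y_0$. Choose a symmetric matrix $H$ with $M_1(y_0):H<0<M_2(y_0):H$. Set
$$H_i=-I\ \ (i\ge3),\qquad\lambda_1H_1=tH,\qquad\lambda_2H_2=-tH+\sum_{i\ge3}\lambda_iI.$$
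Then $\sum_i\lambda_iH_i=0$, and for large $t$ all the numbers $M_i(y_0):H_i$ are negative. After rescaling, $M_i:H_i\le-3$ on a ball around $y_0$. Let $U$ be the concentric ball of half the radius.

Write $B_t$ for the ball of radius $t$ around the origin in $\mathbb R^d$. Let $\chi_i(x)=\frac12\omega(x)\,x^\top H_ix$, where $\omega\in C_c^\infty(B_{1/2})$ equals one on $B_{1/4}$. Choose $\phi\in C_c^\infty(B_1)$ with positive integral such that:

- $\phi=-1$ on $B_{1/8}$ and $\phi\ge-1$ on $B_{1/4}$;
- $\phi\ge1+\sup_{i,x,y}|M_i(y):D^2\chi_i(x)|$ on $B_{1/2}\setminus B_{1/4}$;
- $\phi\ge0$ elsewhere.

For centers $y_1,\dots,y_k$, define
$$u_i'=u_i+a\ell^2\sum_j\chi_i\Big(\frac{\cdot-y_j}{\ell}\Big),\qquad Zp'=p+a\sum_j\phi\Big(\frac{\cdot-y_j}{\ell}\Big),$$
where $Z=1+ka\ell^d\int\phi$. Subtract from each $u_i'$ its mean.

The bumps have disjoint supports, so $\|u'-u\|_{s+2}+\|p'-p\|_s\le C\sigma$. Also $\sum_i\lambda_iu_i'=0$. For small $\sigma$, the pair $(p',u')$ therefore defines a tuple $\rho'\in\mathcal C(s,A)$. The two assertions about $p'$ follow from $Z\ge1$.

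Within distance $\ell/2$ of $y_j$, expansion of the determinant gives
$$J(u_i';\rho_i)=p+a\,M_i:D^2\chi_i\Big(\frac{\cdot-y_j}{\ell}\Big)+O\big(a^2+(a\ell)^{\min(1,s)}\big).$$
The error is $o(a)$ as $\ell\to0$. By the choice of $\phi$, the right side is at most $Zp'$ for small $\ell$. Outside these balls, $J(u_i';\rho_i)=p\le Zp'$. Since $p'=J(u_i';\rho_i')$, we conclude that $\rho_i\le Z\rho_i'$. ∎

*Proof of Theorem 2.* If $\rho_i\le Z\rho_i'$ for all $i$, each input draw has likelihood ratio at least $1/Z$. Exactness at $\rho'$ therefore implies, for every measurable set $E$,
$$\int_E(p')^{\otimes m}\ge\mathbb E_\rho\big[Z^{-T(m)}\,\mathbf 1\{(Y_1,\dots,Y_m)\in E\}\big].\tag{16}$$

(a) Fix $N\ge1$. Let $q$ be the density of $(Y_1,\dots,Y_m)$ restricted to the event $T(m)\le N$, under $\rho$. By exactness and (16),
$$q\le p^{\otimes m},\qquad q\le Z^N(p')^{\otimes m}\quad\text{a.e.}\tag{17}$$

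First take one fixed perturbation from Lemma 5. Then
$$\mathbb P_\rho(T(m)\le N)=\int q\le Z^{N/2}\Big(\int\sqrt{pp'}\Big)^m.$$
Since $p'\ne p$, this tends to zero when $N=o(m)$. This proves (a) for $s>d$.

For $s<d$, we let the perturbation depend on the output. The functions $Z^N(p')^{\otimes m}$ are continuous on a compact space, so a countable subfamily is uniformly dense among them. Consequently, outside one null set, (17) holds for all admissible pairs $(\rho',Z)$ simultaneously.

Put $c_0=\frac14\int_Up$. Call $y=(y_1,\dots,y_m)$ *separated* if at least $c_0m$ of its points lie in $U$ and are at distance at least $2\ell$ from all its other points. Under $p^{\otimes m}$, fewer than $2c_0m$ points lie in $U$ with probability at most $e^{-cm}$. The expected number of points with a neighbor within $2\ell$ is at most $Cm^2\ell^d$. Thus $y$ fails to be separated with probability at most $e^{-cm}+Cm\ell^d$.

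For a separated $y$, apply Lemma 5 with its isolated points in $U$ as centers. Each center reduces the product density by a factor at most $1-a/A$, and no other point increases it. Hence, for almost every separated $y$,
$$q(y)\le\exp\big(CNma\ell^d-c_0ma/A\big)\,p^{\otimes m}(y).$$
Choose $\ell=c_1N^{-1/d}$ with $c_1$ small. The exponent is then at most $-cmN^{-s/d}$. Integration gives
$$\mathbb P_\rho(T(m)\le N)\le2\exp(-cmN^{-s/d})+Cm/N.$$
Given $N_m=o(m^{d/s})$, we may increase $N_m$ so that also $N_m/m\to\infty$, because $d/s>1$. Both terms then tend to zero.

(b) Apply Lemma 5 with one center, and let $E$ be the ball of radius $\ell/8$ around it. We use (16) with $m=1$ and the inequality $Z^{-T}\ge1-T(Z-1)$. This gives
$$\int_Ep-ca\ell^d\ \ge\ \int_Ep'\ \ge\ \int_Ep-Ca\ell^d\,\mathbb E_\rho\big[T(1)\mathbf 1\{Y_1\in E\}\big].$$
Therefore $\mathbb E_\rho[T(1)\mathbf 1\{Y_1\in E\}]\ge c$ for all small $\ell$. Since $\mathbb P_\rho(Y_1\in E)\to0$ as $\ell\to0$, the variable $T(1)$ is not integrable. ∎

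*Proof of Corollary 1.* The upper bound follows from Lemma 1(b) and Theorem 1. For the lower bound, take
$$p=1,\qquad u_1(y)=\delta\cos(2\pi y_1),\qquad u_2=-\lambda_1u_1/\lambda_2,$$
where $y_1$ is the first coordinate and $\delta>0$ is small. This pair is anisotropic because $d\ge2$. The proof of Theorem 2 uses exactness only at this pair and at the perturbations from Lemma 5. All of them satisfy $\|\rho_i'-1\|_s\le C(\delta)\sigma+C\delta$. Choosing $\delta$ and then $\sigma$ small places them in $\mathcal H(s,A)^2$. ∎
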